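# How Small Can the Koopman Operators of a Switching System Be? Sharp Kernel-Independent Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear system with $m$ control values can be lifted to a linear switching system in a reproducing kernel Hilbert space. Robustness bounds for the resulting controllers grow with the largest norm of the $m$ Koopman operators. We study the infimum of this norm over all continuous kernels that separate the points of a compact state space and give an exact lifting. For continuous dynamics it is at most $\sqrt m$, and we prove that it equals $\sqrt m$ on a $C^1$-open set of smooth area-preserving systems. We then consider damped forced oscillators with a smooth, nowhere affine restoring force on a compact trapping region, such as the Duffing oscillator. If the largest Lyapunov exponent $\Lambda$ over all relaxed controls is positive, the infimum is $\exp((\Lambda+\delta/2+o(1))h)$ as the sampling time $h$ tends to zero, where $\delta$ is the damping. Both lower bounds also hold for the joint spectral radius. They determine the best Hölder exponent of the lifted value function, in the worst case over bounded Lipschitz discounted costs.

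## 1 Introduction and related works

Consider a system $x_{t+1}=f_{u_t}(x_t)$ whose control takes values in a finite set $\mathcal U$. Given the feature map $x\mapsto\psi_x$ of a reproducing kernel Hilbert space (RKHS) $\mathcal H$, the Koopman approach replaces it by the linear switching system [2]

$$z_{t+1}=\mathcal K_{u_t}z_t,\qquad \mathcal K_u\psi_x=\psi_{f_u(x)}. \tag{1}$$

Caldarelli, Kachaiev, Molinari and Rosasco [1] learn these operators and use them for model predictive control. Their analysis assumes that $R_*=\max_u\|\mathcal K_u\|$ is finite. It transfers model errors to the value function through a factor $\sum_{t<T}L_tR_*^t$, where $T$ is the horizon and the $L_t$ are Lipschitz constants of the cost [1, Proposition 3.9].

A horizon-independent bound is given in [1, Appendix F] for $R_*<1$. This case cannot occur for a continuous, strictly positive definite kernel on a compact space, because $\|\psi_x\|$ is then bounded away from zero. However, $R_*$ depends on the kernel, which the user is free to choose. How small can it be made?

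For one map, a suitable kernel brings $R_*$ arbitrarily close to one, even if the map is chaotic. On the Banach space of continuous functions, all Koopman operators have norm one [3]. We show that switching, combined with the Hilbert structure, creates an obstruction that no kernel removes, and we compute its size in two settings.

Earlier results mostly concern a given space of observables. Invariance of an RKHS is characterized in [3]. It holds for Sobolev-type kernels [4], and forces affine dynamics for the Gaussian and related kernels [5]. Tang [6] studies spectral radii of a single flow on Sobolev-type spaces. Restrictions on linear time-invariant liftings appear in [7]. We know of no earlier sharp lower bound on the norms in (1) over all kernels.

Several of our tools have precedents. The upper bound $\sqrt m$ is a kernel version of the ellipsoidal approximation of the joint spectral radius [8]. There the matrices are given, whereas here the linear representation is free. The lower bounds use transversality of cotangent cones in the spirit of Tsujii [9], averaged symbols as in DeWitt and Dolgopyat [10], and the regularization used in radial estimates [11]. Invariant spaces of jets at periodic points were used by Ishikawa [12]. A qualitative analogue of our results is the rigidity of slowly growing Hilbert space representations in Lafforgue's strong property (T) [13].

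**Contributions.** For continuous, state-separating kernels on a compact state space, we prove the following.

- A geometric criterion bounds the growth of (1) from below for all kernels at once, when the modes are smooth diffeomorphisms (Theorem 3.2).
- The worst case of the optimal norm over continuous systems with $m$ modes is exactly $\sqrt m$. It is attained on a $C^1$-open set of smooth area-preserving systems (Theorem 3.3).
- For the oscillators of Assumption 4.1, the optimal growth rate per unit time tends to $\Lambda+\delta/2$ under fast switching (Theorem 4.2). This exceeds the rate $\Lambda$ of the nonlinear dynamics. The result covers the Duffing oscillator of [1], sampled exactly.
- These quantities give the best horizon-independent Hölder exponent of the lifted value function, uniformly over bounded Lipschitz discounted costs (Proposition 5.1).

**Outline.** Section 2 constructs kernels with small norm, and Section 3 gives the lower bounds. Section 4 treats oscillators. Section 5 returns to control, and Section 6 concludes. The longer proofs are in the appendices.

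**Notations.** We set $m=|\mathcal U|$. For a word $w=(u_0,\dots,u_{t-1})$ of length $|w|=t$, we write $f_w=f_{u_{t-1}}\circ\dots\circ f_{u_0}$, and similarly $\mathcal K_w$. The unit sphere of $\mathbb R^d$ is $\mathbb S$, and $\|\cdot\|_s$ is the norm of the Sobolev space $H^s$. We abbreviate positive definite as p.d. Constants $C$ may change from line to line.

## 2 Kernels with small Koopman norm

### 2.1 Admissible liftings

Let $\mathcal X$ be a compact metric space with at least two points, and let the maps $f_u:\mathcal X\to\mathcal X$ be continuous. We call a p.d. kernel $k$ *admissible* if it is continuous, its feature map is injective, and there are bounded operators $\mathcal K_u$ satisfying (1). The last requirement is that of [1, Assumption 2.2]. Finite-dimensional spaces $\mathcal H$ are allowed.

For an admissible kernel, define

$$N_t(k)=\max_{|w|=t}\|\mathcal K_w\|,\qquad R_*(k)=N_1(k),\qquad R_\infty(k)=\lim_{t\to\infty}N_t(k)^{1/t}.$$

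The number $R_\infty(k)$ is the joint spectral radius, and submultiplicativity gives $R_\infty^t\le N_t\le R_*^t$. We study

$$\underline R=\inf\{R_\infty(k):k\text{ admissible}\},\qquad \overline R=\inf\{R_*(k):k\text{ admissible and strictly p.d.}\}.$$

Clearly $\underline R\le\overline R$. We bound $\overline R$ from above and $\underline R$ from below, so every bound applies to both.

### 2.2 Two constructions

The first bound depends only on the number of modes.

**Proposition 2.1 (Summing over words).** *Every continuous system satisfies $1\le\overline R\le\sqrt m$.*

*Proof.* Let $k_0$ be continuous and strictly p.d., for instance a Gaussian kernel composed with a continuous injection of $\mathcal X$ into $\ell^2$. For $R>\sqrt m$, set

$$k(x,y)=\sum_wR^{-2|w|}\,k_0(f_w(x),f_w(y)),$$

including the empty word. The series converges uniformly, so $k$ is continuous and strictly p.d. The words that start with $u$ contribute $R^{-2}k(f_u(x),f_u(y))$. Hence $R^2k-k(f_u(\cdot),f_u(\cdot))$ is p.d., which means that $\|\mathcal K_u\|\le R$. The lower bound holds because $\min_x\|\psi_x\|>0$ for every continuous strictly p.d. kernel. ∎

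In particular, $\overline R=1$ when $m=1$. The second bound does not involve $m$, but needs smoothness.

**Assumption 2.2 (Smooth modes).** $\mathcal X$ is a compact subset of a flat torus $M=\mathbb R^d/L\mathbb Z^d$. Each $f_u$ is a $C^\infty$ diffeomorphism of $M$ with $f_u(\mathcal X)\subset\mathcal X$.

Sampled flows on a compact invariant subset of $\mathbb R^d$ are included: cut off the vector fields away from $\mathcal X$ and take $L$ large. By submultiplicativity, we can define

$$\Delta=\lim_{t\to\infty}\ \max_{|w|=t,\ x\in\mathcal X}\left(\frac{\max\{1,\|Df_w(x)\|\}^d}{|\det Df_w(x)|}\right)^{1/(2t)}.$$

**Proposition 2.3 (Nearly critical Sobolev spaces).** *Let Assumption 2.2 hold and let $R>\Delta$. For every $s>d/2$ close enough to $d/2$, the space $H^s(M)|_{\mathcal X}$ has an equivalent Hilbert norm whose kernel is admissible, is strictly p.d., and satisfies $R_*\le R$. Hence $\overline R\le\Delta$.*

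Appendix B contains the proof. Since $R_\infty$ is the same for equivalent norms, the ordinary Sobolev kernel of that order has $R_\infty\le R$.

## 3 Lower bounds for every kernel

### 3.1 A packing criterion

The mechanism is easiest to see for toral automorphisms $f_w(x)=A_wx$. The Fourier coefficients of the $\mathcal H$-valued function $\psi$ then satisfy $\hat\psi(\eta)=\mathcal K_w\hat\psi(A_w^\top\eta)$. If the $m^t$ frequencies $A_w^\top\eta$ with $|w|=t$ are distinct, Parseval's identity gives

$$m^t\|\hat\psi(\eta)\|^2\le N_t^2\max_x\|\psi_x\|^2 .$$

For nonlinear maps we count directions of covectors in place of frequencies. For a diffeomorphism $F$ of $M$ and a function $a(x,\xi)$, set

$$\widetilde F(x,\xi)=\Big(F(x),\frac{DF(x)^{-\top}\xi}{|DF(x)^{-\top}\xi|}\Big),\qquad (F^\sharp a)(x,\xi)=|\det DF(x)|\;a\big(F(x),DF(x)^{-\top}\xi\big).$$

Then $(F\circ G)^\sharp=G^\sharp F^\sharp$. Functions on $M\times\mathbb S$ are extended to $\xi\ne0$ with degree of homogeneity zero.

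**Definition 3.1 (Packing).** Let $O\subset M$ be open. A finite family of diffeomorphisms $F_j$, with smooth functions $b_j\ge0$ on $M\times\mathbb S$, is a *$\theta$-packing over $O$* if:

- (a) $\sum_jb_j\ge1$ on $O\times\mathbb S$;
- (b) every $(x,\xi)$ in the support of $F_j^\sharp b_j$ satisfies $x\in O$ and $|DF_j(x)^{-\top}\xi|<|\xi|$;
- (c) $\sum_jF_j^\sharp b_j<\theta$ everywhere.

The maps $F_j$ may repeat. By compactness, the three conditions persist under small $C^1$ perturbations of the $F_j$.

**Theorem 3.2 (Packing criterion).** *Let Assumption 2.2 hold, and let $O\subset\mathcal X$ be open in $M$. Suppose that:*

1. *there is a $\theta$-packing over $O$ whose maps have the form $f_w$ with $|w|=t$;*
2. *for some word $v$, the map $f_v$ has a fixed point in $O$ at which its derivative has spectral radius greater than one.*

*Then $\underline R\ge\theta^{-1/(2t)}$.*

The proof, in Appendix C, shows that slower growth forces the feature map to be $C^\infty$ on $O$. A smooth feature map then fails to separate the points of an unstable manifold.

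### 3.2 The worst case with $m$ modes

**Theorem 3.3 (The bound $\sqrt m$ is sharp).** *Let $m\ge2$, $\mathcal X=\mathbb R^2/\mathbb Z^2$, and*

$$A_u=\begin{pmatrix}4u&1\\1&0\end{pmatrix},\qquad u=1,\dots,m.$$

*If each $f_u$ is an area-preserving $C^\infty$ diffeomorphism sufficiently $C^1$-close to $x\mapsto A_ux$, then*

$$\underline R=\overline R=\sqrt m.$$

*Proof.* Let $\sigma(\eta)=\eta_1/\eta_2\in\mathbb R\cup\{\infty\}$, so that $\sigma(A_u^\top\eta)=4u+1/\sigma(\eta)$. The cone $\mathcal C=\{|\sigma|\ge1\}$ contains the pairwise disjoint cones $\mathcal C_u=\{|\sigma-4u|<2\}$. For $\eta\in\mathcal C$ we have $|\sigma(A_u^\top\eta)-4u|\le1$ and $|A_u^\top\eta|\ge\sqrt5|\eta|$. For small perturbations, therefore, every $Df_u(x)^\top$ maps $\mathcal C$ into $\mathcal C_u$ and at least doubles lengths there.

For any $\eta\neq0$, one of $\sigma(A_1^\top\eta)$ and $\sigma(A_2^\top\eta)$ has modulus at least $2$. Choose a smooth partition of unity $\beta_1+\beta_2=1$ on $\mathbb S$ with $|\sigma(A_u^\top\eta)|>3/2$ on the support of $\beta_u$. For small perturbations, $Df_u(x)^\top\eta\in\mathcal C$ on that support.

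Consider the pairs

$$F_{w,u}=f_u\circ f_w,\qquad b_{w,u}=m^{-t}\beta_u,\qquad |w|=t,\quad u\in\{1,2\}.$$

Condition (a) holds with $O=\mathcal X$, and (b) holds for large $t$.

If $(x,\xi)$ lies in the support of $F_{w,u}^\sharp b_{w,u}$, then $\xi\in Df_w(x)^\top\mathcal C\subset\mathcal C_{u_0}$, where $u_0$ is the first letter of $w$. Thus $(x,\xi)$ determines $u_0$. Repeating the argument at $\widetilde f_{u_0}(x,\xi)$ determines all of $w$. The Jacobians have modulus one, so (c) holds with $\theta=3m^{-t}$.

The hyperbolic fixed point of $A_1$ at the origin persists under perturbation. Theorem 3.2 gives $\underline R\ge(m^t/3)^{1/(2t+2)}$. Let $t\to\infty$ and apply Proposition 2.1. ∎

### 3.3 Fast switching

Now let $\dot x=v_0(x)+u\,v_1(x)$ be a smooth control system on $M$, with $d\ge2$ and $\mathcal U\subset\mathbb R$. Let $I$ be the convex hull of $\mathcal U$. A *relaxed control* is a measurable function $\nu$ with values in $I$, and $\Phi_t^\nu$ denotes its flow. We assume that the compact set $\mathcal X$ is forward invariant under all relaxed controls.

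Sampling with step $h$ gives the modes $f_u=\Phi_h^u$, $u\in\mathcal U$. We write $\underline R_h$ and $\overline R_h$ for the corresponding infima, so the kernel may depend on $h$.

**Definition 3.4 (Regular unstable loop).** Let $\nu_p:[0,\tau]\to I$ be controls that are smooth jointly in time and in a finite-dimensional parameter $p$ near $0$. Put $P_p=\Phi_\tau^{\nu_p}$. This family is a *regular unstable loop* at $x_0\in\operatorname{int}\mathcal X$ if:

- $P_0(x_0)=x_0$;
- $A=DP_0(x_0)$ has spectral radius $\varrho>1$, and $1$ is not an eigenvalue of $A$;
- for every $\xi\in\mathbb S$, the map $p\mapsto\widetilde P_p(x_0,\xi)\in M\times\mathbb S$ is a submersion at $p=0$.

**Proposition 3.5 (Growth forced by one loop).** *If there is a regular unstable loop, then*

$$\liminf_{h\to0}\frac{\log\underline R_h}{h}\ \ge\ \frac1{2\tau}\log\frac{\varrho^d}{|\det A|}.$$

This is proved in Appendix D. The ratio on the right has the same form as the one that defines $\Delta$. We next show that the two bounds meet for oscillators.

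## 4 Forced oscillators

Consider, with state $x=(q,\dot q)$,

$$\ddot q+\delta\dot q+\phi(q)=u,\qquad u\in\mathcal U\subset\mathbb R,\quad m\ge2. \tag{2}$$

Its largest Lyapunov exponent over relaxed controls is

$$\Lambda=\lim_{t\to\infty}\frac1t\log\sup_{\nu,\ x\in\mathcal X}\|D\Phi_t^\nu(x)\|.$$

**Assumption 4.1 (Nonlinear oscillator with an instability).** We have $\delta>0$. The function $\phi$ is $C^\infty$ and is not affine on any interval. The set $\mathcal X\subset\mathbb R^2$ is compact, and $\Phi_t^\nu(\mathcal X)\subset\operatorname{int}\mathcal X$ for all $t>0$ and all relaxed $\nu$. Finally, $\Lambda>0$.

Such trapping regions exist whenever $\liminf_{|q|\to\infty}\phi(q)/q>0$. Indeed, the proper function $W=\frac12\dot q^2+\frac\delta2q\dot q+\frac{\delta^2}4q^2+\int_0^q\phi$ satisfies

$$\dot W=-\tfrac\delta2\big(\dot q^2+q\phi(q)\big)+u\big(\dot q+\tfrac\delta2q\big),$$

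so all its large sublevel sets are trapping.

**Theorem 4.2 (Optimal growth rate).** *Under Assumption 4.1, $\overline R_h\le e^{(\Lambda+\delta/2)h}$ for every $h>0$, and*

$$\lim_{h\to0}\frac{\log\underline R_h}{h}=\lim_{h\to0}\frac{\log\overline R_h}{h}=\Lambda+\frac\delta2 .$$

Appendix E gives the proof. Thus, for small $h$, every admissible lifting amplifies worst-case perturbations strictly faster than the oscillator does. In the limit, Sobolev spaces of order slightly above one come arbitrarily close to the optimum.

**Example 4.3 (Duffing oscillator).** The benchmark of [1] has $\delta=1/2$, $\phi(q)=4q^3-q$, and forcing in $\{-1,1\}$ or $\{-1,1,5/2\}$. Take a trapping region that contains the origin. For the relaxed control $\nu=0$, the origin is a saddle with exponent $(\sqrt{17}-1)/4$. Hence Assumption 4.1 holds, and the optimal rate is $\Lambda+1/4\ge\sqrt{17}/4$. Each mode alone has optimal rate zero, by Proposition 2.1.

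**Example 4.4 (Damping can make every lifting worse).** Let $\phi(q)=q-2\sin q$ and $\mathcal U=\{-1,1\}$, with the origin in $\mathcal X$. Put $\mu=\sqrt{1+\delta^2/4}$. If $y$ solves the variational equation of (2), then $Y=e^{\delta t/2}y$ satisfies $\ddot Y=c(t)Y$ with $-3\mu^2\le c\le\mu^2$. Therefore

$$\tfrac{d}{dt}(\mu^2Y^2+\dot Y^2)=2(\mu^2+c)Y\dot Y\le2\mu(\mu^2Y^2+\dot Y^2).$$

The saddle at the origin attains this rate, so $\Lambda=\mu-\delta/2$. The optimal Koopman rate is exactly $\sqrt{1+\delta^2/4}$. As $\delta\to\infty$, it diverges while $\Lambda$ tends to zero.

## 5 Consequences for prediction and control

Fix a discount factor $\lambda\in(0,1)$. For a cost $c:\mathcal H\times\mathcal U\to[0,1]$ that is $1$-Lipschitz in its first argument, let

$$V_T(z)=\min_{u_0,\dots,u_{T-1}}\sum_{t<T}\lambda^tc(z_t,u_t),\qquad z_0=z,\quad z_{t+1}=\mathcal K_{u_t}z_t.$$

Let $\rho_k(\varepsilon)$ be the supremum of $V_T(\psi_x)-V_T(z)$ over all such costs, all $T$ and $x$, and all $z$ with $\|z-\psi_x\|\le\varepsilon$. This is the best error propagation bound that is uniform over costs, horizons and error directions. It plays the role of $\rho_\infty$ in [1, Theorem 3.10].

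**Proposition 5.1 (Error propagation).** *Let $k$ be admissible and let $\kappa=\max_x\|\psi_x\|$.*

*(i) The Hölder exponent of $\rho_k$ is*

$$\lim_{\varepsilon\to0}\frac{\log\rho_k(\varepsilon)}{\log\varepsilon}=\frac{\log(1/\lambda)}{\log\max\{1/\lambda,R_\infty(k)\}}.$$

*(ii) For all $\varepsilon>0$ and $t\ge1$, there are operators with $\|\widehat{\mathcal K}_u-\mathcal K_u\|_{\rm HS}\le\varepsilon$, a state $x$, and a word $w$ of length at most $t+1$, such that*

$$\|\widehat{\mathcal K}_w\psi_x-\psi_{f_w(x)}\|\ge\frac{\kappa\,\varepsilon\,R_\infty(k)^t}{4(t+1)}.$$

The proof is in Appendix F. Combining (i) with the previous sections gives the supremum of the exponent over admissible kernels.

| System | Best Hölder exponent |
|---|---|
| One continuous mode | $1$ |
| Any $m\ge2$ continuous modes | at least $\min\{1,\,2\log(1/\lambda)/\log m\}$ |
| The systems of Theorem 3.3 | exactly $\min\{1,\,2\log(1/\lambda)/\log m\}$ |
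| Assumption 4.1, with $\lambda=e^{-\gamma h}$ and $\gamma>0$ | tends to $\min\{1,\,\gamma/(\Lambda+\delta/2)\}$ as $h\to0$ |

So a horizon-independent modulus exists without the condition $R_*<1$, but its exponent can be very small. For $m=2$ and the discount $\lambda=0.9999$ used in [1], the third entry is below $3\cdot10^{-4}$.

**Remark 5.2 (Norm-constrained estimators).** Let $k$ be continuous with an injective feature map. Suppose that estimates of norm at most $R$ satisfy $\widehat{\mathcal K}^{(n)}_u\psi_x\to\psi_{f_u(x)}$ for all $x$ and $u$. Passing to the limit on the span of the features shows that $k$ is admissible with $R_*(k)\le R$. Hence no norm constraint below $\underline R$ is compatible with pointwise consistency.

**Remark 5.3 (Scope).** Proposition 5.1 concerns worst-case costs and errors. It does not say that a particular learned controller performs badly. Our lower bounds do not use the Hilbert–Schmidt and source conditions of [1]. The norms constructed in Section 2 depend on the dynamics, and we do not claim that they satisfy those conditions.

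## 6 Conclusions

The choice of kernel can reduce the Koopman norm of a switching system only to a level set by the dynamics. We found this level in the worst case over $m$ modes, and for a class of nonlinear oscillators in the limit of fast switching. Two questions remain open: the exact value for an oscillator at a fixed sampling time, and the trade-off between norm and accuracy for inexact liftings.

## Appendix A. Pseudodifferential estimates

Let $S^r$ be the class of smooth symbols on $M\times\mathbb R^d$ with $|\partial_x^\alpha\partial_\xi^\beta a|\le C_{\alpha\beta}(1+|\xi|)^{r-|\beta|}$. For $s\ge1/2$ and real $a\in S^{2s}$, set

$$Q(a;g)=\operatorname{Re}\langle a(x,D)g,g\rangle_{L^2(M)}.$$

We use the sharp Gårding inequality, the change of variables formula and the composition formula [14, Section 18.1], in the following form. For a smooth diffeomorphism $F$ and a real smooth function $\chi$,

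$$Q(a;g)\ge-C\|g\|_{s-1/2}^2\qquad\text{if }a\ge0\text{ for large }|\xi|, \tag{P1}$$

$$|Q(a;g)-Q(F^\sharp a;g\circ F)|\le C\|g\|_{s-1/2}^2, \tag{P2}$$

$$|Q(a;\chi g)-Q(\chi^2a;g)|\le C\|g\|_{s-1/2}^2. \tag{P3}$$

The constants are uniform over bounded subsets of $S^{2s}$, for a fixed threshold on $|\xi|$ in (P1). By density, the estimates hold for $g\in H^s$, and for $g\in H^{s-1/2}$ if also $a\in S^0$. Summing over an orthonormal basis extends them to functions with values in a separable Hilbert space. The RKHS of a continuous kernel on $\mathcal X$ is separable.

## Appendix B. Proof of Proposition 2.3

Fix $\Delta<R_0<R_1<R$. Choose $T$ such that, for all $s>d/2$ close to $d/2$ and all $|w|=T$,

$$\max\{1,\|Df_w\|\}^{2s}<R_0^{2T}|\det Df_w|$$

on an open neighbourhood $W$ of $\mathcal X$. For $\sigma\in\{0,s\}$ and $\xi\ne0$, define

$$\frac1{a_\sigma(x,\xi)}=\sum_{t=0}^{T-1}R_0^{-2t}\max_{|w|=t}\frac{|Df_w(x)^{-\top}\xi|^{-2\sigma}}{|\det Df_w(x)|}.$$

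By the chain rule, $1/(f_u^\sharp a_\sigma)$ is at most $R_0^2$ times the same sum taken over $1\le t\le T$. On $W$, the term $t=T$ is at most the term $t=0$. Hence $a_\sigma\le R_0^2f_u^\sharp a_\sigma$ over $W$.

The function $a_\sigma$ is positive, continuous and homogeneous of degree $2\sigma$, and $a_0$ depends only on $x$. By uniform approximation on $M\times\mathbb S$, we replace both functions by smooth ones with the same properties and with $a_\sigma\le R_1^2f_u^\sharp a_\sigma$ over $W$. Cut off $a_s$ near $\xi=0$, and set

$$[g]^2=Q(a_s;g)+N\int_Ma_0g^2.$$

Apply (P1) to $a_s-c(1+|\xi|^2)^s$ for small $c>0$, and use the interpolation inequality $\|g\|_{s-1/2}^2\le\epsilon\|g\|_s^2+C_\epsilon\|g\|_0^2$. For large $N$ this gives $[g]^2\ge c'(\|g\|_s^2+N\|g\|_0^2)$, with $c'>0$ independent of $N$. Thus $[\cdot]$ is an equivalent Hilbert norm on $H^s(M)$. Interpolating again, $\|g\|_{s-1/2}^2\le o(1)[g]^2$ as $N\to\infty$.

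Take $\chi\in C_c^\infty(W)$ with $0\le\chi\le1$ and $\chi=1$ on $\mathcal X$. Apply (P3), (P1) and (P2) to the first term of the norm, and change variables in the second. For large $N$,

$$[\chi\cdot(g\circ f_u)]^2\le R_1^2[g]^2+C\|g\|_{s-1/2}^2\le R^2[g]^2,$$

since $C$ does not depend on $N$.

Give $H^s(M)|_{\mathcal X}$ the quotient norm. If $g$ extends a function on $\mathcal X$, then $\chi\cdot(g\circ f_u)$ extends its composition with $f_u$. Composition therefore has norm at most $R$, and so does its adjoint $\mathcal K_u$. Since $s>d/2$, the space embeds in a Hölder space, so it is an RKHS with a continuous kernel. The kernel is strictly p.d. because smooth functions interpolate arbitrary finite data. ∎

## Appendix C. Proof of Theorem 3.2

Fix an admissible kernel, and regard $\psi$ as a continuous $\mathcal H$-valued function on $\mathcal X$.

**Lemma C.1 (Slow growth forces smoothness).** *Let $(F_j,b_j)$ be a $\theta$-packing over $O\subset\mathcal X$, with $F_j=f_{w_j}$. If $N=\max_j\|\mathcal K_{w_j}\|$ satisfies $N^2\theta<1$, then $\psi\in C^\infty(O;\mathcal H)$.*

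*Proof.* We know that $\psi\in L^2_{\rm loc}(O)$. By induction and Sobolev embedding, it suffices to show for $s\ge1/2$ that $\psi\in H_{\rm loc}^{s-1/2}(O)$ implies $\psi\in H_{\rm loc}^s(O)$.

*Localization.* By (b), all the functions $F_j^\sharp b_j$ are supported over a compact set $Z\subset O$. Let $\chi\in C_c^\infty(O)$ be any function with $0\le\chi\le1$ and $\chi=1$ on $Z$.

Since $\psi\circ F_j=\mathcal K_{w_j}\psi$, the function $\psi$ is in $H_{\rm loc}^{s-1/2}$ on the open set $W=O\cup\bigcup_jF_j(O)\subset\mathcal X$. Multiply it by a function in $C_c^\infty(W)$ that equals one on $\operatorname{supp}\chi$ and on every $F_j(\operatorname{supp}\chi)$. The product $g$ lies in $H^{s-1/2}(M;\mathcal H)$ and satisfies

$$\chi g=\chi\psi,\qquad\chi\cdot(g\circ F_j)=\chi\,\mathcal K_{w_j}g. \tag{3}$$

*Regularized weights.* Let $\zeta$ be smooth and nondecreasing, equal to zero near $0$ and to one on $[1,\infty)$. For $0<\epsilon\le1$, put

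$$\omega_\epsilon(\xi)=\zeta(|\xi|)\Big(\frac{1+|\xi|^2}{1+\epsilon|\xi|^2}\Big)^s,\qquad a_j=F_j^\sharp(b_j\omega_\epsilon).$$

These symbols lie in $S^0$ for each $\epsilon$, and they are bounded in $S^{2s}$ uniformly in $\epsilon$. The weight $\omega_\epsilon$ is nondecreasing in $|\xi|$. The packing conditions therefore give

$$\chi^2\omega_\epsilon\le\sum_jb_j\omega_\epsilon,\qquad a_j=\chi^2a_j\ge0,\qquad\sum_ja_j\le\theta\chi^2\omega_\epsilon. \tag{4}$$

All constants below are independent of $\epsilon$.

*Use of the Hilbert structure.* Let $B_j=(N^2I-\mathcal K_{w_j}^*\mathcal K_{w_j})^{1/2}$. The scalar operator $a_j(x,D)$ commutes with constant operators on $\mathcal H$. Hence, by (P1),

$$N^2Q(a_j;g)-Q(a_j;\mathcal K_{w_j}g)=Q(a_j;B_jg)\ge-C. \tag{5}$$

*The estimate.* The number $E_\epsilon=Q(\chi^2\omega_\epsilon;g)$ is finite, and

$$\begin{aligned}
E_\epsilon&\le\sum_jQ(b_j\omega_\epsilon;g)+C&&\text{by (4) and (P1)}\\
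&\le\sum_jQ(a_j;g\circ F_j)+C&&\text{by (P2)}\\
&\le\sum_jQ(a_j;\mathcal K_{w_j}g)+C&&\text{by (3), (4) and (P3)}\\
&\le N^2\sum_jQ(a_j;g)+C&&\text{by (5)}\\
&\le N^2\theta E_\epsilon+C&&\text{by (4) and (P1).}
\end{aligned}$$

Since $N^2\theta<1$, the numbers $E_\epsilon$ are bounded above. By (P3), so are the numbers $Q(\omega_\epsilon;\chi\psi)$. Parseval's identity and monotone convergence as $\epsilon\to0$ give $\chi\psi\in H^s$. The function $\chi$ can equal one on any prescribed compact subset of $O$, which completes the induction. ∎

**Lemma C.2 (Instability excludes smoothness).** *Under hypothesis 2 of Theorem 3.2, $\psi\notin C^\infty(O;\mathcal H)$.*

*Proof.* Suppose that $\psi$ is smooth on $O$. Write $F=f_v$ and $K=\mathcal K_v$, and let $x_0$ be the fixed point. The unstable manifold theorem gives points $y_j\in O\setminus\{x_0\}$ with $F(y_{j+1})=y_j$ and $|y_j-x_0|\le C\gamma^j$, for some $\gamma<1$.

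Choose an integer $r\ge 0$ with $\|K\|\gamma^{r+1}<1$, and let

$$E=\operatorname{span}\{\partial^\alpha\psi(x_0):|\alpha|\le r\}.$$

Differentiating $K\psi=\psi\circ F$ at $x_0$ shows that $KE\subset E$. By Taylor's theorem, for each $i$,

$$\operatorname{dist}(\psi_{y_i},E)\le\|K\|^j\operatorname{dist}(\psi_{y_{i+j}},E)\le C\|K\|^j\gamma^{(r+1)j}\longrightarrow0.$$

Thus the vectors $\psi_{y_i}-\psi_{x_0}$ span a finite-dimensional space $E_0\subset E$. Each of them has a bounded orbit under $K$, because $\psi$ is bounded on $\mathcal X$. Hence $\sup_j\|K^j|_{E_0}\|<\infty$, and

$$\psi_{y_0}-\psi_{x_0}=K^j(\psi_{y_j}-\psi_{x_0})\longrightarrow0.$$

This contradicts the injectivity of $\psi$. ∎

*Proof of Theorem 3.2.* The two lemmas give $N_t(k)^2\ge1/\theta$. To pass to $R_\infty$, we compose packings. Let $(F_j,b_j)$ be a $\theta$-packing and $(G_l,c_l)$ a $\theta'$-packing over $O$. Consider the pairs

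$$\big(F_j\circ G_l,\ b_{jl}\big),\qquad b_{jl}=b_j\cdot(c_l\circ\widetilde F_j^{-1}).$$

By (b), the set $\widetilde F_j^{-1}(\operatorname{supp}b_j)$ lies over $O$. So $\sum_lb_{jl}\ge b_j$, and (a) holds. The identity

$$(F_j\circ G_l)^\sharp b_{jl}=G_l^\sharp(c_l\,F_j^\sharp b_j)$$

gives (b), and gives (c) with constant $\theta\theta'$. Iterating, $N_{nt}(k)^2\ge\theta^{-n}$ for all $n$. Hence $R_\infty(k)\ge\theta^{-1/(2t)}$. ∎

## Appendix D. Proof of Proposition 3.5

We first recall a standard approximation. Integration by parts and Gronwall's inequality, applied to the state and variational equations, give

$$\operatorname{dist}_{C^1}(\Phi_T^\nu,\Phi_T^{\nu'})\le C_T\max_{t\le T}\Big|\int_0^t(\nu-\nu')\Big|. \tag{6}$$

Given $\nu$, choose an endpoint of $I$ on each sampling interval, according to the sign of the accumulated difference (cf. the rounding in [15]). This keeps the maximum in (6) of order $h$. Thus $\Phi_T^\nu$ is a $C^1$ limit, as $h\to0$, of maps $f_w$ with $|w|=\lfloor T/h\rfloor$.

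We now build packings from relaxed controls. Put $\beta=\varrho^d/|\det A|$. Constants do not depend on the integer $n$ below.

**Step 1: expanding every covector.** Let $E\subsetneq\mathbb R^d$ be the invariant subspace of $A^\top$ that corresponds to eigenvalues of modulus less than $\varrho$. For $\xi\notin E$, the Jordan form gives $|(A^\top)^n\xi|\ge c(\xi)\varrho^n$ with $c(\xi)>0$.

Fix a small closed ball $\Pi$ of parameters around $0$. For $\xi\in\mathbb S$, let $\Omega_\xi$ be the interior of $\{\widetilde P_p(x_0,\xi):p\in\Pi\}$. By the implicit function theorem, $\widetilde P_0(x_0,\xi_0)\in\Omega_\xi$ for all $\xi$ near $\xi_0$. Since $\mathbb S\setminus E$ is dense in $\mathbb S$, the sets $\Omega_\xi$ with $\xi\notin E$ cover $\{x_0\}\times\mathbb S$. Finitely many of them cover $\overline O\times\mathbb S$, for some open ball $O\subset\mathcal X$ around $x_0$.

Consequently, for each $n$ and each $(y,\eta)\in\overline O\times\mathbb S$, there is a map $G=P_p\circ P_0^n$ with $G(x_0)=y$ such that, at $x=x_0$,

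$$|DG(x)^\top\eta|>\varrho^n/C,\qquad|\det DG(x)|<C|\det A|^n. \tag{7}$$

**Step 2: averaging over parameters.** Choose closed balls $Z\subset O$ around $x_0$ and $\Pi'\subset\Pi$ around $0$ such that the submersion property holds on $\Pi'\times Z\times\mathbb S$. After shrinking $\Pi'$, there is an open ball $O'\ni x_0$ with $P_p^{-1}(O')\subset Z$ for all $p\in\Pi'$.

Let $\pi$ be the uniform distribution on $\Pi'$. For every continuous $B\ge0$ supported over $O'$, we claim that

$$\int(P_p^\sharp B)(x,\xi)\,\pi(dp)\le C\|B\|_{L^1(M\times\mathbb S)}\qquad\text{for all }(x,\xi). \tag{8}$$

For $x\notin Z$, the left side vanishes. Near each point of $\Pi'\times Z\times\mathbb S$, some $2d-1$ coordinates of $p$ are mapped diffeomorphically into $M\times\mathbb S$ when the other variables are fixed, with Jacobian bounded below. Changing variables, integrating over the remaining coordinates of $p$, and taking a finite cover proves (8).

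**Step 3: the packing.** Fix $n$. Step 1, continuity and a partition of unity give finitely many maps $G_i$ as above and smooth functions $b_i\ge0$ with the following properties:

- $\sum_ib_i\le1$, with equality on $\overline O\times\mathbb S$;
- for $(y,\eta)\in\operatorname{supp}b_i$, the point $x=G_i^{-1}(y)$ lies in $O'$ and satisfies (7).

The function $B=\sum_iG_i^\sharp b_i$ is supported over $O'$. For an invertible matrix $J$, the map $\eta\mapsto J\eta/|J\eta|$ of $\mathbb S$ has Jacobian $|\det J|/|J\eta|^d$. Therefore, with $x=G_i^{-1}(y)$,

$$\|B\|_{L^1}=\sum_i\int b_i(y,\eta)\frac{|\det DG_i(x)|}{|DG_i(x)^\top\eta|^d}\,dy\,d\eta\le C\beta^{-n}.$$

The integrand in (8) is uniformly continuous. Approximating the integral by a Riemann sum gives finitely many $p_l\in\Pi'$ and probability weights $\pi_l$ such that

$$\sum_l\pi_lP_{p_l}^\sharp B<C\beta^{-n}\quad\text{everywhere}.$$

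For large $n$, the pairs $(G_i\circ P_{p_l},\ \pi_lb_i)$ form a $C\beta^{-n}$-packing over $O$. Conditions (a) and (c) hold by construction. Condition (b) follows from (7), from $\varrho>1$, and from $P_{p_l}^{-1}(O')\subset O$.

**Step 4: return to finitely many modes.** Every map in this packing is a relaxed flow of duration $(n+2)\tau$. For small $h$, we can replace these maps by words of length $\lfloor(n+2)\tau/h\rfloor$ and retain the packing conditions.

Since $1$ is not an eigenvalue of $A$, a word approximating $P_0$ has a fixed point in $O$ at which the spectral radius exceeds one. Theorem 3.2 gives

$$\liminf_{h\to0}\frac{\log\underline R_h}{h}\ge\frac{n\log\beta-\log C}{2(n+2)\tau}.$$

Let $n\to\infty$. ∎

## Appendix E. Proof of Theorem 4.2

On $\mathcal X$ we have $\det D\Phi_t^\nu=e^{-\delta t}$. As $d=2$ and $\Lambda>0$, Proposition 2.3 gives $\overline R_h\le e^{(\Lambda+\delta/2)h}$.

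For a regular unstable loop, the lower bound in Proposition 3.5 equals $\tau^{-1}\log\varrho+\delta/2$. It therefore suffices to find, for each $\Lambda'\in(0,\Lambda)$, such a loop with $\varrho>e^{\Lambda'\tau}$. The first two steps adapt Katok's closing argument [16] to control systems.

**Step 1: hyperbolic charts.** Let $\mathcal V$ be the set of relaxed controls on $\mathbb R$. It is compact and metrizable in the weak-star topology. By (6), the map

$$S(\nu,x)=(\nu(\cdot+1),\Phi_1^\nu(x))$$

is a homeomorphism of $\mathcal V\times M$, and $D\Phi_1^\nu(x)$ is a continuous cocycle over it. The set $\mathcal V\times\mathcal X$ is forward invariant.

For a continuous subadditive sequence over a compact system, the maximal growth rate is the supremum of the rates of ergodic measures [17]. Hence some ergodic measure on $\mathcal V\times\mathcal X$ has Lyapunov exponents $\lambda_1>\Lambda'$ and $\lambda_2=-\lambda_1-\delta$. This measure is carried by $S(\mathcal V\times\mathcal X)$, whose projection is a compact subset of $\operatorname{int}\mathcal X$. Fix $\epsilon>0$ with $\lambda_1-3\epsilon>\Lambda'$.

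The Oseledets–Pesin reduction and the tempering lemma [16, Theorem S.2.10 and Lemma S.2.12] give measurable invertible matrices $J(\omega)$ and numbers $\ell(\omega)$ such that, for almost every $\omega=(\nu,x)$:

- $J(S\omega)^{-1}D\Phi_1^\nu(x)J(\omega)$ is diagonal, and the moduli of its diagonal entries are within a factor $e^\epsilon$ of $e^{\lambda_1}$ and $e^{\lambda_2}$;
- $\ell(\omega)\ge(1+\|J(\omega)\|)^2(1+\|J(S\omega)^{-1}\|)$ and $e^{-\epsilon}\le\ell(S\omega)/\ell(\omega)\le e^\epsilon$.

For small $r>0$, define the affine chart $\Gamma_\omega(z)=x+rJ(\omega)z/\ell(\omega)$. It maps $[-1,1]^2$ into $\operatorname{int}\mathcal X$. The map $\Gamma_{S\omega}^{-1}\circ\Phi_1^\nu\circ\Gamma_\omega$ fixes $0$ and has a diagonal derivative there. By the choice of $\ell$, its second derivatives on the square are at most $Cr$.

**Step 2: closing an orbit.** The affine group is second countable. Poincaré recurrence therefore gives $\omega=(\nu,x)$ and $n\ge1$ such that $\Gamma_\omega^{-1}\Gamma_{S^n\omega}$ is within $r$ of the identity. Replacing the last chart by the first, we obtain

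$$\Gamma_\omega^{-1}\circ\Phi_n^\nu\circ\Gamma_\omega=G_{n-1}\circ\dots\circ G_0,\qquad G_i(z)=(a_iz^1,c_iz^2)+e_i(z).$$

Here $|a_i|\ge e^{\lambda_1-2\epsilon}>1$, $|c_i|\le e^{\lambda_2+2\epsilon}<1$, and $\|e_i\|_{C^1([-1,1]^2)}\le Cr$, with $C$ independent of $n$ and $r$.

The periodicity equations $z_{i+1}=G_i(z_i)$, $i\in\mathbb Z/n\mathbb Z$, can be written as

$$z_i^1=a_i^{-1}\big(z_{i+1}^1-e_i^1(z_i)\big),\qquad z_{i+1}^2=c_iz_i^2+e_i^2(z_i).$$

For small $r$, the right sides define a contraction of $[-1,1]^{2n}$ in the maximum norm. So $\Phi_n^\nu$ has a fixed point in $\operatorname{int}\mathcal X$.

For small $r$, each $DG_i$ also preserves the cone $\{|z^2|\le|z^1|\}$ and multiplies $|z^1|$ on it by at least $e^{\lambda_1-3\epsilon}$. The spectral radius at the fixed point thus exceeds $e^{\Lambda'n}$. The determinant is less than one, so the point is a saddle. Put $\tau=n$.

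**Step 3: making the loop regular.** Saddles persist under $C^1$ perturbations. By (6), we may therefore assume that $\nu$ is smooth on $[0,\tau]$ and takes values in $\operatorname{int}I$. Let $q$ be the corresponding closed trajectory.

Adding a small constant $c$ to $q$ keeps it closed, and changes the control by $\phi(q+c)-\phi(q)$. Since $\phi''\ne0$ on a dense set, we may also assume that $\phi''(q(t))\ne0$ on some open interval $T_0\subset(0,\tau)$. Both changes preserve the saddle and the strict inequality $\varrho>e^{\Lambda'\tau}$.

Choose smooth functions $\zeta_1,\zeta_2$ that vanish near $0$ and whose terminal data $(\zeta_j(\tau),\dot\zeta_j(\tau))$ form a basis of $\mathbb R^2$. Let $\zeta_3\ge0$ be a nonzero smooth function with compact support in $T_0$. For small $p\in\mathbb R^3$, set

$$q_p=q+\sum_{j=1}^3p_j\zeta_j,\qquad\nu_p=\ddot q_p+\delta\dot q_p+\phi(q_p).$$

These controls take values in $I$, and their trajectories from $x_0=(q(0),\dot q(0))$ are the $q_p$. The parameters $p_1,p_2$ move the endpoint with rank two, and $p_3$ leaves it fixed. It remains to show that $p_3$ rotates every transported covector.

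Given $\xi\in\mathbb S$, let $y_p$ solve

$$\ddot y_p+\delta\dot y_p+\phi'(q_p)y_p=0,$$

with fixed nonzero initial data orthogonal to $\xi$. The transported covector is orthogonal to $(y_p(\tau),\dot y_p(\tau))$. Write $y=y_0$ and $Y=\partial_{p_3}y_p|_{p=0}$. The derivative of its angle with respect to $p_3$ is a nonzero multiple of $\mathcal W(\tau)$, where $\mathcal W=y\dot Y-\dot yY$.

We have $\mathcal W(0)=0$ and $\dot{\mathcal W}=-\delta\mathcal W-\phi''(q)\zeta_3y^2$. Hence

$$\mathcal W(\tau)=-\int_0^\tau e^{-\delta(\tau-t)}\phi''(q(t))\,\zeta_3(t)\,y(t)^2\,dt\ne0,$$

because $\phi''(q)$ has constant sign on $T_0$ and the zeros of $y$ are isolated. The family $\nu_p$ is a regular unstable loop. ∎

## Appendix F. Proof of Proposition 5.1

**(i)** Compare two trajectories driven by the same word. For $0<a\le1$,

$$\rho_k(\varepsilon)\le\sum_{t\ge0}\lambda^t\min\{1,\varepsilon N_t\}\le\varepsilon^a\sum_{t\ge0}\lambda^tN_t^a.$$

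The last series converges if $\lambda R_\infty^a<1$. So the lower limit is at least the claimed exponent.

Conversely, take $T=1$ and $c(z)=\max\{0,1-\|z-\psi_x\|\}$. This gives $\rho_k(\varepsilon)\ge\varepsilon$ for $\varepsilon\le1$.

If $R_\infty>1$, let $t$ be the smallest nonnegative integer with $\varepsilon R_\infty^t>2\kappa+1$. There are a word $w$ of length $t$ and a vector $e$ with $\|e\|\le\varepsilon$ and $\|\mathcal K_we\|\ge2\kappa+1$. The cost

$$c(z)=\min\{1,\max\{0,\kappa+1-\|z\|\}\}$$

equals one on all features and vanishes at $\mathcal K_w(\psi_x+e)$. With $T=t+1$, we obtain

$$\rho_k(\varepsilon)\ge\lambda^t\ge C^{-1}\varepsilon^{\log(1/\lambda)/\log R_\infty}.$$

Together, the two lower bounds on $\rho_k$ give the matching upper limit.

**(ii)** Choose a word $w$ of length $t$ and a unit vector $e$ with $\|\mathcal K_we\|\ge N_t/2$. Choose $x$ with $\|\psi_x\|=\kappa$. For $|\sigma|\le\varepsilon$, set

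$$\mathcal K_u^\sigma z=\mathcal K_uz+\sigma\kappa^{-1}\langle z,\psi_x\rangle e.$$

This perturbation has Hilbert–Schmidt norm $|\sigma|$. For any fixed $u$, the vectors $\mathcal K_w^\sigma\mathcal K_u^\sigma\psi_x$ and $\mathcal K_w^\sigma\psi_{f_u(x)}$ are predictions of the same lifted state. Their difference is $P(\sigma)=\sigma\kappa\,\mathcal K_w^\sigma e$, a polynomial of degree at most $t+1$.

Bernstein's inequality, applied to the scalar components of $P$, gives

$$\max_{|\sigma|\le\varepsilon}\|P(\sigma)\|\ge\frac{\varepsilon\|P'(0)\|}{t+1}\ge\frac{\kappa\varepsilon N_t}{2(t+1)}.$$

At a maximizing $\sigma$, one of the two predictions has an error of at least half this amount. Since $N_t\ge R_\infty^t$, the claim follows. ∎
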